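# Node Classification: Cliques Are the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online binary node classification when the graph is revealed one vertex at a time. Let α be the independence number of the graph, and let ν be the size of a largest matching between oppositely labeled neighbors. We prove that every monotone bound on the expected number of mistakes in excess of ν that is achievable on unions of α disjoint cliques is achievable, with no loss and in polynomial time, on all graphs of independence number α. This determines the optimal mistake bound exactly for every α and ν. We also give an algorithm that knows neither parameter and makes at most $\nu+0.925\sqrt{\alpha\nu}+\alpha$ expected mistakes on every graph. The coefficient of the square root, before rounding, is best possible.

## 1 Introduction

In online node classification, the vertices of a graph arrive in turn, and the label of each must be guessed before it is disclosed. A natural approach is to let the labeled neighbors vote. Brautbar [3] showed that the resulting Majority algorithm errs at most $2n_1+1$ times on a clique whose rarer label appears $n_1$ times. On a general graph it errs at most $\mathrm{FrontierSize}+\alpha$ times, where FrontierSize counts the vertices that have an oppositely labeled neighbor. Geri and Ozery [9] introduced Randomized Majority, and their main theorem bounds its expected number of mistakes on an $n$-vertex clique by

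$$n_1\Big(1+\ln\frac{n-1}{2n_1-1}\Big)+\frac12+\frac14\ln(2n_1-1).\tag{1}$$

We extend this theorem to all graphs and make it sharp. The role of $n_1$ is taken by the matching number ν of the edges whose endpoints disagree. Our main result, Theorem 2, shows that disjoint cliques are exactly the worst case among graphs of a given independence number. We derive from it the exact optimum when α and ν are known (Theorem 3), and the bound

$$\nu+\frac{\gamma}{\sqrt2}\sqrt{\alpha\nu}+\alpha,\qquad \gamma=1.3069\ldots,\tag{2}$$

when they are not (Theorem 5).

A single clique is already well understood, since it amounts to predicting a binary sequence. Cover [5] showed that the optimal excess over $n_1$ is asymptotic to $\sqrt{n/2\pi}$ when $n$ is known. Harvey, Liaw, Perkins and Randhawa [11] showed that it is $\gamma\sqrt n/2$ when $n$ is unknown, where γ is a constant of Davis [6]. Our contribution concerns general graphs. These cannot be handled by partitioning them into cliques: a random graph has $\alpha=O(\log n)$, but needs $\Omega(n/\log n)$ cliques.

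The closest general results come from agnostic online learning. The partial labelings with no disagreeing edge form a partial concept class of Littlestone dimension α. The theory of Alon, Hanneke, Holzman and Moran [1] therefore gives $\nu+O(\sqrt{\alpha n\log n})$ expected mistakes, using $n^{O(\alpha)}$ experts. For *total* classes of dimension $d$ whose best member errs $k$ times, Filmus, Hanneke, Mehalel and Moran [8] proved that the optimum is $k+\Theta(\sqrt{kd}+d)$. We obtain this rate for our partial classes, with sharp constants and an efficient algorithm. A separate line of work, such as [4], assumes that the graph is known and measures performance by variants of the cut size.

Section 2 defines the problem and the procedure that all our algorithms share. Section 3 presents and analyzes the algorithms, and Section 4 concludes.

## 2 The Node Classification Problem

### 2.1 Definition

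An *input* consists of an undirected graph $G=(V,E)$ with $n\ge0$ vertices, a labeling $f:V\to\{1,-1\}$, and an ordering of $V$. It is chosen in advance by an oblivious adversary. In each round the algorithm sees the next vertex $v$ and its edges to earlier vertices, predicts a label, and then learns $f(v)$. The algorithm is given an upper bound $N$ on $n$, and we write $m$ for its expected number of mistakes. For a weighted graph, our results apply to the graph of edges above any fixed weight.

**Definition 1.** An edge is a *cut edge* if its endpoints have different labels. We denote by ν the maximum number of pairwise disjoint cut edges, and by α the maximum size of an independent set of $G$.

By König's theorem, ν is also the least number of vertices whose deletion removes all cut edges. Clearly $2\nu\le\mathrm{FrontierSize}$. On a clique $\nu=n_1$, and on a disjoint union of cliques ν is the sum of the minority counts.

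### 2.2 The Pairing Procedure

We cancel oppositely labeled neighbors in pairs, an idea taken from the majority vote algorithm of Boyer and Moore [2]. Every vertex that has arrived and is not yet paired is *stored*, and has a positive integer *height*. Let $P_j$ be the set of stored vertices of height $j$.

**The Pairing Procedure**

*Input:* the stored vertices and a new vertex $v$.

1. For $y=\pm1$, let $h_y$ be the largest height of a stored neighbor of $v$ labeled $y$, or 0 if there is none.
2. Receive the label $y=f(v)$.
3. If $h_{-y}>0$, pair $v$ with a stored neighbor of label $-y$ and height $h_{-y}$. Neither vertex is stored afterwards.
4. Otherwise, store $v$ at height $h_y+1$.

A round is *contested* if $h_1$ and $h_{-1}$ are both positive. Any other round has *level* $j=1+\max(h_1,h_{-1})$. If $j\ge2$, the label $y$ with $h_y>0$ is called *favored*. The type of a round is known before the prediction is made, and it has the following effect:

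- In a round of level 1, $v$ joins $P_1$.
- In a round of level $j\ge2$, $v$ joins $P_j$ if it has the favored label. Otherwise a pair is formed and a vertex leaves $P_{j-1}$.
- In a contested round, a pair is formed whatever the label is.

**Lemma 1.** At most ν pairs are formed, and each $P_j$ is always an independent set. At the start of a round of level $j$, we have $|P_j|\le\alpha-1$.

*Proof.* The pairs are disjoint cut edges. In a round of level $j$, all stored neighbors of $v$ have height below $j$, so $v$ has no neighbor in $P_j$. Vertices join $P_j$ only in such rounds, so $P_j$ stays independent. In such a round $P_j\cup\{v\}$ is independent too, which gives the last claim. □

## 3 Online Algorithms

### 3.1 The Deterministic Pairing Algorithm

This algorithm predicts the favored label when there is one, and predicts 1 otherwise. A single bound for it covers both the clique bound and the frontier bound of [3].

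**Theorem 1.** The Deterministic Pairing algorithm makes at most $2\nu+\alpha$ mistakes. For all $k\ge0$ and $a\ge1$, every deterministic algorithm makes $2k+a$ mistakes on some input with $2k+a$ vertices, $\nu\le k$ and $\alpha=a$.

*Proof.* A vertex stored at height at least 2 was predicted correctly. Every other vertex ends up in a pair or in $P_1$, so Lemma 1 gives the upper bound. For the lower bound, take a clique of $2k+1$ vertices and $a-1$ isolated vertices, and contradict every prediction. □

### 3.2 Randomized Pairing

Fix a real function $\psi(t,c)$ that is nondecreasing in both arguments. We aim for guarantees of the form $m\le\nu+\psi(n,\nu)$. Our predictions will come from a one-player game, whose tokens stand for the free places in the sets $P_j$.

**Definition 2.** A position of the *token game* is a triple $(t,z,c)$. Here $t\le N$ is the time, $c$ is a counter, and $z_j\ge0$ is the number of tokens at level $j=1,2,\ldots$. There are infinitely many tokens in total. The player may stop and pay $\psi(t,c)$, and must do so when $t=N$. Otherwise the player spends one unit of time to play a level $j$ with $z_j\ge1$:

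- If $j=1$, a token of level 1 is removed and the player earns $1/2$.
- If $j\ge2$, a fair coin is tossed. On heads, a token of level $j$ is removed. On tails, a token of level $j-1$ is added and $c$ increases by one.

Let $e_j$ be the $j$-th unit vector and let $\mathbf 1=(1,1,\ldots)$. The optimal expected payoff $U_t(z,c)$ satisfies $U_N(z,c)=-\psi(N,c)$ and, for $t<N$,

$$U_t(z,c)=\max\Big\{-\psi(t,c),\ \sup_{j:\,z_j\ge1}Q^j_t(z,c)\Big\},$$

where

$$\begin{aligned}Q^1_t(z,c)&=\tfrac12+U_{t+1}(z-e_1,c),\\ Q^j_t(z,c)&=\tfrac12U_{t+1}(z-e_j,c)+\tfrac12U_{t+1}(z+e_{j-1},c+1)\qquad(j\ge2).\end{aligned}$$

**Lemma 2.**

(a) $U_t(z,c)$ is nonincreasing in $t$ and in $c$, and nondecreasing in each $z_j$.

(b) $U_t(z+e_j,c)\le U_t(z,c)+\frac12$.

(c) $U_t(z+e_j,c)\le U_t(z+e_i,c)$ whenever $i<j$.

*Proof.* A player with an earlier time, a smaller counter or more tokens can copy any strategy and pay no more. This proves (a).

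We prove (b) and (c) by backward induction on $t$. Both are trivial for $t=N$. Let $t<N$, and consider the options at $(t,z+e_j,c)$. Stopping has the same value in all the positions compared. A level $\ell$ with $z_\ell\ge1$ can be played in all of them, and the induction hypothesis applies to each outcome. It remains to consider playing level $j$. We have

$$Q^j_t(z+e_j,c)\le\tfrac12+U_{t+1}(z,c).\tag{3}$$

For $j=1$ this is an equality. For $j\ge2$ it holds because $U_{t+1}(z+e_j+e_{j-1},c+1)\le U_{t+1}(z,c)+1$, by (a) and two uses of (b) at time $t+1$.

Now (3) and (a) give (b). The right side of (3) equals $Q^1_t(z+e_1,c)$, which gives (c) for $i=1$. For $i\ge2$, two uses of (c) at time $t+1$ give

$$U_{t+1}(z+e_j+e_{j-1},c+1)\le U_{t+1}(z+e_i+e_{i-1},c+1).$$

Hence $Q^j_t(z+e_j,c)\le Q^i_t(z+e_i,c)$, which completes (c). □

The next lemma identifies the worst order of arrival. Its proof is an interchange argument of the kind used in stochastic scheduling.

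**Lemma 3.** Let $t<N$, and let $i$ be the lowest level with $z_i\ge1$. Then

$$U_t(z,c)=\max\{-\psi(t,c),\,Q^i_t(z,c)\}.$$

*Proof.* We use backward induction on $t$. Let $j>i$ satisfy $z_j\ge1$, and write $Q^j_t(z,c)=(A+B)/2$, where

$$A=U_{t+1}(z-e_j,c),\qquad B=U_{t+1}(z+e_{j-1},c+1).$$

In both of these positions $i$ is still the lowest occupied level. We show that $(A+B)/2$ is at most the claimed maximum.

*Case 1: $B=-\psi(t+1,c+1)$.* Then $B\le-\psi(t+1,c)\le A$, so it suffices to bound $A$. If $A=-\psi(t+1,c)$, then $A\le-\psi(t,c)$. Otherwise $t+1<N$, and the induction hypothesis and Lemma 2(a) give

$$A=Q^i_{t+1}(z-e_j,c)\le Q^i_t(z,c).$$

*Case 2: $A=-\psi(t+1,c)$.* Then $A\le U_{t+1}(z-e_i,c)$. If $i\ge2$, Lemma 2(c) gives $B\le U_{t+1}(z+e_{i-1},c+1)$, so $(A+B)/2\le Q^i_t(z,c)$. If $i=1$, then (3) gives $(A+B)/2\le\frac12+A\le Q^1_t(z,c)$.

*Case 3: neither equality holds.* Then $t+1<N$, and by induction playing $i$ is optimal in both positions. Thus $(A+B)/2$ is the value of playing $j$, then $i$, and then continuing optimally. Playing $i$ and then $j$ is also legal, since playing $i$ does not change $z_j$. The two orders give the same earnings and the same distribution of positions at time $t+2$. Hence $(A+B)/2\le Q^i_t(z,c)$. □

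Lemma 3 also makes $U$ easy to compute. Start from any position and always play the lowest level. The original tokens then disappear in increasing order of level. The added tokens that are present occupy consecutive levels, one on each, immediately below the lowest remaining original token. So a reachable position is determined by $t$, $c$, the number of original tokens removed, and the number of added tokens present. Given the values of ψ, dynamic programming computes $U_t(z,c)$ in $O(N^4)$ arithmetic operations.

Our algorithm maintains an *account*, which is a position $(t,z,c)$ of the game. It chooses probabilities that equalize the two possible outcomes, as in [5, 8].

**The Randomized Pairing Algorithm**

*Input:* a new vertex $v$ and an account $(t,z,c)$. If the round has level $j$, we require $z_j\ge1$.

1. If the round is contested or has level 1, predict with a fair coin.
2. If it has level $j\ge2$, compute $A=U_{t+1}(z-e_j,c)$ and $B=U_{t+1}(z+e_{j-1},c+1)$. Predict against the favored label with probability $q=\max\{0,(B-A)/2\}$.
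3. Receive the label, complete the Pairing Procedure, and increase $t$ by one.
4. If $v$ joined $P_j$, remove a token of level $j$. If a vertex left $P_h$, add a token of level $h$ and increase $c$ by one.

Lemma 2 gives $B\le A+1$, so $0\le q\le1/2$. The stored sets and the account do not depend on the coins of the algorithm.

**Lemma 4.** Suppose that an account starts at $(0,z^0,0)$, is used in some subset of the rounds, and ends at $(t,z,c)$. The expected number of mistakes in those rounds is at most

$$c+\psi(t,c)+U_0(z^0,0).$$

*Proof.* Let μ be the sum of the error probabilities so far in the rounds that use the account. We claim that $\mu-c+U_t(z,c)$ never increases. To see this, we add the change in $\mu-c$ to the new value of $U$, and compare the result with $U_t(z,c)$.

- In a round of level 1, the result is $\frac12+U_{t+1}(z-e_1,c)=Q^1_t(z,c)\le U_t(z,c)$.
- In a contested round, it is $-\frac12+U_{t+1}(z+e_h,c+1)$ for some $h$. This is at most $U_t(z,c)$ by Lemma 2(a) and (b).
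- In a round of level $j\ge2$, it is $q+A$ if $v$ has the favored label, and $(1-q)-1+B$ otherwise. If $B\ge A$, both equal $Q^j_t(z,c)\le U_t(z,c)$. If $B<A$, both are at most $A$, and $A\le U_t(z,c)$ by Lemma 2(a).

The lemma follows because $U_t(z,c)\ge-\psi(t,c)$. □

Let $\mathcal G_N(a)$ be the set of inputs with $n\le N$ and $\alpha\le a$. Let $\mathcal C_N(a)$ be the subset in which the graph is a disjoint union of cliques.

**Theorem 2.** For all $N,a\ge1$ and every nondecreasing ψ,

$$\min_{\mathrm{ALG}}\max_{\mathcal G_N(a)}\big[m-\nu-\psi(n,\nu)\big]=\min_{\mathrm{ALG}}\max_{\mathcal C_N(a)}\big[m-\nu-\psi(n,\nu)\big]=U_0(a\mathbf 1,0),$$

where the minima range over all randomized algorithms. Both are attained by Randomized Pairing with one account that starts at $(0,a\mathbf 1,0)$.

*Proof.* With this account, $z_j=a-|P_j|$ at all times. By Lemma 1, on an input of $\mathcal G_N(a)$ every round of level $j$ finds a token of level $j$. At the end $t=n$ and $c\le\nu$, so Lemma 4 gives

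$$m\le\nu+\psi(n,\nu)+U_0(a\mathbf 1,0).$$

It remains to prove the matching lower bound on $\mathcal C_N(a)$. We build a random input from $a$ cliques, initially empty. The *lead* of a clique is the absolute value of the sum of its labels. Let a clique with lead $h$ own one token at each level above $h$, and let $c$ be the sum of the minority counts. This defines a position of the game, which is initially $(0,a\mathbf 1,0)$.

Add a vertex with a uniformly random label to a clique whose lead $h$ is smallest. If $h=0$, a token of level 1 disappears. If $h\ge1$, two outcomes are equally likely: a token of level $h+1$ disappears, or a token of level $h$ appears and $c$ increases. This is exactly a play of the lowest occupied level. By Lemma 3, we can follow an optimal strategy in this way, ending the input when the strategy stops.

Let $r$ be the number of plays of level 1. Every other play increases $c$ with probability $1/2$, and at the end $c=\nu$. Hence $\mathbb E[n]/2=\mathbb E[r/2+\nu]$. Every algorithm errs with probability $1/2$ in each round, so

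$$\mathbb E[m-\nu-\psi(n,\nu)]=\mathbb E[r/2-\psi(n,\nu)]=U_0(a\mathbf 1,0).$$

The input is independent of the coins of the algorithm, so some fixed input attains at least this value. □

The lower bound remains valid if the adversary announces $a$ cliques of size $N$ beforehand and draws the vertices from them. Knowing the graph in advance therefore does not help in the worst case.

We can now compute the optimal mistake bound. Consider the minimax expected number of mistakes over the inputs of $\mathcal G_N(a)$ with $\nu\le k$, and let $M(k,a)$ be its supremum over $N$.

**Theorem 3.** Define polynomials by $u_0=u_1=1$ and $u_j=2u_{j-1}-xu_{j-2}$, and define numbers $w_i$ by

$$\sum_{i\ge0}w_ix^i=\sum_{j\ge1}\sum_{p=1}^{a}\frac{x^{j-1}}{u_j^{\,p}\,u_{j-1}^{\,a+1-p}}.\tag{4}$$

Then $M(k,a)=k+\frac12\sum_{i=0}^k w_i$. For fixed $a$ and $k\to\infty$,

$$M(k,a)=k+\Big(\frac{\Gamma((a+1)/2)}{\Gamma(a/2)}+o(1)\Big)\sqrt k .$$

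*Proof.* Start from $(0,a\mathbf 1,0)$ and play the lowest level forever. Let $w_i$ denote, for now, the expected number of plays of level 1 made while $c=i$. We first prove the formula for $M$, and then verify (4).

Take $\psi(t,c)=0$ for $c\le k$, and $\psi(t,c)=N$ otherwise. A game that ends with $c>k$ has negative payoff, so Lemma 3 gives $U_0(a\mathbf 1,0)\le\frac12\sum_{i\le k}w_i$. Theorem 2 now gives the upper bound on $M$.

For the lower bound, run the adversary of Theorem 2 until $c=k$ and no token of level 1 remains. This happens almost surely, and the resulting input has $\nu=k$ and $\mathbb E[n]/2=k+\frac12\sum_{i\le k}w_i$. Truncating it after $N$ vertices forces $\mathbb E[\min(n,N)]/2$ mistakes. Now let $N\to\infty$.

To verify (4), fix $0<x<1$. The *service* of a token lasts from its first play until its removal. Let $D_j$ be the expectation of $x^{\Delta}$, where Δ is the increase of the counter during the service of a token of level $j$. Let $W_j$ be the expected sum of $x^{\delta}$ over the plays of level 1 in that service, where δ is the increase of the counter before the play. Then $D_1=W_1=1$.

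For $j\ge2$, a token of level $j$ creates at least $\ell$ tokens of level $j-1$ with probability $2^{-\ell}$. Each creation increases the counter, and is followed by an independent service of the new token. So services end almost surely, and

$$D_j=\sum_{\ell\ge0}2^{-\ell-1}(xD_{j-1})^\ell=\frac1{2-xD_{j-1}},\qquad W_j=\sum_{\ell\ge1}2^{-\ell}x^\ell D_{j-1}^{\ell-1}W_{j-1}=xD_jW_{j-1}.$$

By induction, $D_j=u_{j-1}/u_j$ and $W_j=x^{j-1}/u_j$. The $p$-th original token of level $j$ therefore contributes

$$(D_1\cdots D_{j-1})^aD_j^{p-1}W_j=\frac{x^{j-1}}{u_j^{\,p}\,u_{j-1}^{\,a+1-p}}$$

to $\sum_i w_ix^i$. This proves (4).

Finally, put $\theta=\sqrt{1-x}$, so that $u_j=\frac12[(1+\theta)^j+(1-\theta)^j]\ge1$. Fix $y>0$ and let $j=\lceil y/\theta\rceil$. As $\theta\to0$, the inner sum in (4) tends to $a(\cosh y)^{-a-1}$, and it is always at most $a/u_j\le 2a\,2^{-y}$. By dominated convergence,

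$$\sqrt{1-x}\,\sum_iw_ix^i\ \longrightarrow\ L:=a\int_0^\infty\frac{dy}{(\cosh y)^{a+1}}=\sqrt\pi\,\frac{\Gamma((a+1)/2)}{\Gamma(a/2)}\qquad(x\uparrow1).$$

Karamata's Tauberian theorem [7, Section XIII.5] states that, for nonnegative $w_i$, such a limit implies $\sum_{i\le k}w_i\sim2L\sqrt{k/\pi}$. The asymptotic formula follows. □

### 3.3 Adaptive Pairing

We next remove the need to know α. Instead of one large account, we open small accounts as they become necessary.

**The Adaptive Pairing Algorithm**

*Input:* a new vertex $v$ and a list of accounts, initially empty. All accounts share the same stored vertices.

1. If the round has level $j$, select an account that holds a token of level $j$. If there is none, open an account $(0,\mathbf 1,0)$ and select it.
2. If the round is contested, select the first account.
3. Perform one round of Randomized Pairing with the selected account.

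The first round has level 1, so step 2 is well defined.

**Theorem 4.** Let ψ be nonnegative, nondecreasing and concave on $[0,\infty)^2$. Suppose that some algorithm guarantees $m\le n_1+\psi(n,n_1)$ on all cliques with $n\le N$. Then, on every input with $1\le n\le N$, Adaptive Pairing satisfies

$$m\le\nu+\alpha\,\psi(n/\alpha,\ \nu/\alpha).$$

*Proof.* By Theorem 2, the hypothesis is equivalent to $U_0(\mathbf 1,0)\le0$.

When $a$ accounts are open, they hold $a-|P_j|$ tokens of level $j$ in total. Another account is opened only in a round of some level $j$ with $|P_j|=a$, and then $a+1\le\alpha$ by Lemma 1. So at most α accounts are opened. Add unused accounts to make their number exactly α.

The final times and counters satisfy $\sum_i t_i=n$ and $\sum_i c_i\le\nu$. By Lemma 4, concavity and monotonicity,

$$m\le\sum_{i=1}^{\alpha}\big(c_i+\psi(t_i,c_i)\big)\le\nu+\alpha\,\psi(n/\alpha,\nu/\alpha).\qquad\square$$

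It remains to choose ψ. We use the potential function of [11], and adapt its analysis so that the bound depends on $n_1$ rather than $n$. Let

$$g(x)=x\int_0^xe^{u^2/2}\,du-e^{x^2/2}=-1+\frac{x^2}2+\frac{x^4}{24}+\frac{x^6}{240}+\cdots.$$

This function is even, and $g''(x)=e^{x^2/2}$. Its unique positive root is $\gamma=1.3069\ldots$. We have $g'(\gamma)=e^{\gamma^2/2}/\gamma<2$ and $g(1)<-0.45$. For $t>0$, define

$$F(t,s)=\frac{\sqrt t\,g(s/\sqrt t)}{g'(\gamma)}=\frac{\sqrt{2/\pi}}{g'(\gamma)}\int_0^\infty\frac{e^{-\theta^2t/2}\cosh(\theta s)-1}{\theta^2}\,d\theta.\tag{5}$$

The two expressions agree because both are even in $s$, equal $-\sqrt t/g'(\gamma)$ at $s=0$, and have second derivative $t^{-1/2}e^{s^2/2t}/g'(\gamma)$ in $s$.

**Lemma 5.** Let $S_t$ be a simple random walk started at 0. Every bounded stopping time $T$ of the walk satisfies

$$\mathbb E|S_T|\le\gamma\,\mathbb E\sqrt{T-|S_T|}+2.$$

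*Proof.* Either $T$ is identically 0, and the claim is trivial, or $T\ge1$. Since $\cosh\theta\le e^{\theta^2/2}$, the integral in (5) shows that $F(t,S_t)$ is a supermartingale for $t\ge1$. Hence $\mathbb EF(T,S_T)\le F(1,1)<-0.225$.

Let $t\ge1$ and $0\le s\le t$, and put $x=s/\sqrt t$ and $d=\max(x-\gamma,0)$. The function $g$ is convex, and $g''\ge\gamma g'(\gamma)$ on $[\gamma,\infty)$. Also, $\sqrt t\ge x>\gamma$ whenever $d>0$. Therefore

$$F(t,s)\ge s-\gamma\sqrt t+\tfrac12\gamma\sqrt t\,d^2\ge s-\gamma\sqrt t+\tfrac12\gamma^2d^2.$$

Since $\sqrt t-\sqrt{t-s}\le x\le\gamma+d$, we get

$$s-\gamma\sqrt{t-s}\le F(t,s)+\gamma^2+\gamma d-\tfrac12\gamma^2d^2\le F(t,s)+\gamma^2+\tfrac12.$$

Substitute $(t,s)=(T,|S_T|)$ and take expectations. The lemma follows from $\gamma^2+0.5-0.225<2$. □

**Theorem 5.** With $\psi(t,c)=1+\gamma\sqrt{c/2}$, Adaptive Pairing satisfies

$$m\le\nu+\frac{\gamma}{\sqrt2}\sqrt{\alpha\nu}+\alpha$$

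on every input. The constant γ is optimal: for any $\beta<\gamma$ and any $C$, if $N$ is large enough, no algorithm guarantees $m\le n_1+\beta\sqrt{n_1/2}+C$ on all cliques with $n\le N$.

*Proof.* Label a growing clique uniformly at random, and let $S_t$ be the sum of the first $t$ labels. At time $t$ we have $n_1=(t-|S_t|)/2$. The proof of Theorem 2 with $a=1$ gives a stopping time $T\le N$ such that

$$U_0(\mathbf 1,0)=\mathbb E\big[T/2-n_1-\psi(T,n_1)\big]=\tfrac12\,\mathbb E\Big[|S_T|-\gamma\sqrt{T-|S_T|}-2\Big].$$

By Lemma 5 this is at most 0, so Theorem 4 gives the upper bound.

For optimality we stop the walk at a square-root boundary, as in [11]. Suppose that the guarantee is achievable for arbitrarily large $N$, where we may assume $\beta\ge0$. Applying it to random labels and using $n_1\le T/2$, we get

$$\mathbb E|S_T|\le\beta\,\mathbb E\sqrt T+2C\tag{6}$$

for every bounded stopping time $T$. Choose $\beta<\beta_1<\beta_2<\gamma$, and an integer $t_0$ with $(\beta_2-\beta_1)\sqrt{t_0}\ge1$ and $(\beta_1-\beta)\sqrt{t_0}>2C$. Let τ be the first time $t\ge t_0$ with $|S_t|\ge\beta_1\sqrt t$, and let $\tau_\ell=\min(\tau,\ell)$ for $\ell\ge t_0$.

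We claim that $\mathbb E\sqrt\tau<\infty$. By (5), $F_t+\frac12F_{ss}=0$. Each of $F_{tt}$ and $F_{ssss}$ is $t^{-3/2}$ times a continuous function of $s/\sqrt t$. Taylor's theorem thus gives, uniformly for $|s|\le\gamma\sqrt t$,

$$\tfrac12F(t+1,s+1)+\tfrac12F(t+1,s-1)-F(t,s)=O(t^{-3/2}).$$

Condition on any outcome of the first $t_0$ steps for which $\tau>t_0$. The errors above are summable, so $\mathbb EF(\tau_\ell,S_{\tau_\ell})$ is bounded below independently of $\ell$. On the other hand, $|S_{\tau_\ell}|\le\beta_1\sqrt{\tau_\ell}+1\le\beta_2\sqrt{\tau_\ell}$, so

$$F(\tau_\ell,S_{\tau_\ell})\le\frac{g(\beta_2)}{g'(\gamma)}\sqrt{\tau_\ell}.$$

Since $g(\beta_2)<0$, the expectations $\mathbb E\sqrt{\tau_\ell}$ are bounded. There are finitely many outcomes to condition on, so the claim follows.

Now apply (6) to $\tau_\ell$ and let $\ell\to\infty$. Fatou's lemma gives

$$\beta_1\mathbb E\sqrt\tau\le\mathbb E|S_\tau|\le\beta\,\mathbb E\sqrt\tau+2C.$$

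As $\tau\ge t_0$, this contradicts the choice of $t_0$. □

We end by comparing Theorem 5 with the voting algorithms. On a clique, our bound is at most $n_1+0.925\sqrt{n_1}+1$, which does not grow with $n$. It is below (1) whenever $n_1\ge1$ and $n\ge2n_1+7\sqrt{n_1}$, because then

$$n_1\ln\frac{n-1}{2n_1-1}\ge n_1\ln\Big(1+\frac{3.5}{\sqrt{n_1}}\Big)\ge\sqrt{n_1}\,\ln4.5>0.925\sqrt{n_1}+\tfrac12.$$

For the remaining, nearly balanced labelings, (1) can be smaller, and both bounds are $n/2+O(\sqrt n)$.

On general graphs the gap is much wider. Present a clique of $k$ vertices labeled 1. Then present $k$ disjoint cliques, each of $k$ vertices labeled $-1$ and each completely joined to the first clique. Here $\nu=\alpha=k$ and $n=k^2+k$. Every negative vertex sees a positive majority, so Majority makes at least $k^2$ mistakes. Randomized Majority, which copies the label of a random earlier neighbor, makes at least $k^2/2$ in expectation. Adaptive Pairing makes fewer than $3k$ in expectation.

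## 4 Conclusion

We showed that, when mistakes are measured against the matching number of the cut, no graph of independence number α is harder than α disjoint cliques. This gave the exact minimax bound for known α and ν. It also gave a polynomial-time algorithm that needs neither parameter and achieves (2) on every graph.

Two questions remain open. The constant in (2) is forced by $\alpha=1$, and we have not determined the best constant for a fixed $\alpha\ge2$ when ν is unknown. Our analysis also relies on there being two labels, and we do not know whether disjoint cliques remain the worst case with three or more.
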